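# The Optimal Approximation Factor for Linearized Voltage Control under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

***Abstract*—Choosing which capacitor and reactor banks to switch, so that voltages recover at low cost, is a discrete optimization problem. For the linearized model with a convex voltage penalty, Liu et al. guarantee about 1/3 of the best possible saving, measured from an upper bound on a lifted cost function. General submodular methods reach 1/2. We characterize the best factor attainable in polynomial time, assuming the Unique Games Conjecture and NP ≠ RP. It is the integrality ratio $\alpha^*$ of a semidefinite program. For rational data, any efficiently evaluable convex penalty and any fixed $\epsilon>0$, a randomized polynomial-time algorithm attains $\alpha^*-\epsilon$ in expectation, unconditionally. Under the two complexity assumptions, and with unrestricted voltage sensitivities, $\alpha^*+\epsilon$ is unattainable even for the absolute-value penalty. We do not find $\alpha^*$ in closed form, but prove that it is computable and that $9/16\le\alpha^*<0.709$.**

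***Index Terms*—Voltage control, submodular optimization, semidefinite programming, hardness of approximation.**

## I. Introduction

A transmission system that is short of reactive power suffers falling voltages, and operators respond by switching capacitor and reactor banks. One bank affects many buses, so the decisions are coupled, and the number of joint decisions is exponential in the number of banks.

Liu, Clark, Lee, Bushnell, Kirschen and Poovendran [1] gave a polynomial-time method with a worst-case guarantee. Their cost $f$ adds switching costs to convex penalties on the linearized voltage deviations. They lift $f$ to a supermodular function $\hat f$ with two elements per device. If $M$ is an upper bound on $\hat f$ and $O^*$ is an optimal configuration, their local search finds $O'$ with

$$M-f(O')\ge \frac{1}{3+\epsilon}\,\big(M-f(O^*)\big)$$

(Theorem 2 of [1]). We ask for the largest constant that can replace $1/3$.

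Submodularity alone cannot give more than $1/2$ when the function is accessed by value queries. The cost has more structure, since each bus contributes a convex function of one linear form. Optimal algorithms are known for sums of nonnegative payoffs that each depend on boundedly many variables. A bus, however, may depend on every device, with weights at many scales. Moreover, $M-\hat f$ is nonnegative only as a whole. We show that both obstacles can be removed at an arbitrarily small loss. Our results are as follows.

- We reduce voltage control to a constraint satisfaction problem in which each payoff is the smaller of two counts of true literals, and we give an exact reduction in the other direction.
- For rational data and every efficiently evaluable convex penalty, we obtain the factor $\alpha^*-\epsilon$ in expectation, where $\alpha^*$ is the semidefinite integrality ratio of that problem.
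- Assuming the Unique Games Conjecture (UGC) and NP ≠ RP, we show that no larger constant is possible. The hard instances use the absolute-value penalty and unrestricted sensitivities.
- We prove that $\alpha^*$ is computable and that $9/16\le\alpha^*\le\frac98\,4^{-1/3}<0.709$. Under the same assumptions, this upper limit also applies to the dead-band penalty used in the simulations of [1].

These are complexity results. The degree of the running time grows quickly with $1/\epsilon$, and the algorithm is not intended for real-time use.

Section II discusses earlier work, and Section III gives the model and the results we quote. Section IV contains the reductions, the algorithm and its guarantees. Section V treats the dead-band penalty, and Section VI concludes. Proofs are in the appendix.

## II. Related Work

The analysis in [1] builds on the local search of Lee et al. [2] for matroid bases. Buchbinder et al. [3] obtained the factor $1/2$ for unconstrained nonnegative submodular maximization. This covers voltage control with nonnegative sensitivities, and their argument adapts to the paired ground set of [1]. We therefore regard $1/2$ as the factor to beat. Feige et al. [4] showed that exceeding it with value queries takes exponentially many queries. Sums of concave functions of linear forms were studied for minimization by Stobbe and Krause [5].

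For constraint satisfaction problems of bounded arity, Raghavendra [6] proved that a basic semidefinite program (SDP) is optimal under Khot's UGC [7]. Raghavendra and Steurer [8] gave a rounding that attains its integrality ratio. A proof of the UGC has been announced [9], but we keep it as a hypothesis. Brakensiek et al. [10, Appendix E] extended the theory to not-all-equal clauses of unbounded length. Our reduction does the same for weighted convex penalties under a global nonnegativity condition. The step that makes nonnegativity local is a standard duality argument with the Lovász extension [11].

Our explicit lower bound uses the biased variant, due to Austrin et al. [12], of Goemans–Williamson rounding [13]. We follow it with independent bit flips and bound their effect by a quadratic. Deng [14] recently used flips and quadratic bounds in this way for MAX SAT. That analysis concerns clauses, whose literals all have equal weight. We handle unequal weights by reducing to extreme weight vectors and applying systematic sampling [15]. Our upper bound uses pairwise independence, as in Austrin and Mossel [16], with a local distribution of the kind found in [17], [18].

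## III. System Model and Preliminaries

### A. Power System Model

We use the model of [1]. There are $n$ PQ buses and a set $\Omega$ of $N$ devices, of which those in $O$ currently inject reactive power. Device $j$ injects $|\Delta Q_j|$, and $\omega_{ij}$ is the sensitivity of the voltage at bus $i$ to that injection. The cost of changing the injecting set to $O'$ is

$$f(O')=\sum_{j\in O'\setminus O}c_j+\sum_{j\in O\setminus O'}b_j+\lambda\sum_{i=1}^n h\Big(\sum_{j\in O'}\omega_{ij}|\Delta Q_j|-\bar V_i\Big),$$

where $b_j,c_j,\lambda\ge0$ and $h$ is convex.

Throughout, the data are rational, and $h$ has rational values at rational points that can be computed in polynomial time. As in the guarantee of [1], the sensitivities are arbitrary. We do not require them to come from the Jacobian of a physical network.

The lifted ground set is $\overline\Omega=\{v_{j0},v_{j1}:j\in\Omega\}$, and we write its subsets as vectors $y\in\{0,1\}^{\overline\Omega}$. Let $a_i$ have the entry $|\omega_{ij}||\Delta Q_j|$ at $v_{j1}$ if $\omega_{ij}>0$ and at $v_{j0}$ if $\omega_{ij}<0$, with zeros elsewhere. Put $\hat V_i=\bar V_i-\sum_{j:\omega_{ij}<0}\omega_{ij}|\Delta Q_j|$. The lifted cost is

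$$\hat f(y)=\sum_{j\notin O}c_jy_{j1}+\sum_{j\in O}b_jy_{j0}+\lambda\sum_{i=1}^n h(a_i\cdot y-\hat V_i).$$

We identify $O'$ with its indicator $x\in\{0,1\}^\Omega$, called an *assignment*, and $x$ with the vector $y_{j1}=x_j$, $y_{j0}=1-x_j$. By [1], $\hat f$ is supermodular and agrees with $f$ on assignments.

### B. Background on Constraint Satisfaction

A *literal* is $x_j$ or $1-x_j$, and $t_+$ denotes $\max\{t,0\}$.

**Definition 1.** *A* min-count payoff *of width $r+s$ is a function*

$$P(x)=\min\{\ell_1+\dots+\ell_r,\ \ell'_1+\dots+\ell'_s\},$$

*where $r,s\ge1$ and the literals may repeat. A* min-count instance *$I$ is a nonnegative weighted sum of such payoffs, and $\mathrm{opt}(I)=\max_x I(x)$.*

**Definition 2.** *An* SDP solution *consists of unit vectors $u_0$ and $u_j$, $j\in\Omega$, and a distribution $\mu_P$ on assignments to the variables of each payoff $P$. For all variables $x_i,x_j$ of $P$ it satisfies*

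$$\mathbb E_{\mu_P}[2x_j-1]=\langle u_0,u_j\rangle,\qquad \mathbb E_{\mu_P}[(2x_i-1)(2x_j-1)]=\langle u_i,u_j\rangle .$$

*Its value is the weighted sum of the numbers $\mathbb E_{\mu_P}P$, and $\mathrm{sdp}(I)$ is the largest value. We set*

$$\alpha_k=\inf_I\frac{\mathrm{opt}(I)}{\mathrm{sdp}(I)},\qquad \alpha^*=\inf_k\alpha_k,$$

*where $I$ ranges over instances of width at most $k$ with $\mathrm{sdp}(I)>0$.*

We quote three results, specialized to these payoffs.

**Lemma 1** ([8]). *For fixed $k$ and $\eta>0$, a randomized polynomial-time algorithm, given $I$ of width at most $k$, returns $x$ with $\mathbb E\,I(x)\ge(\alpha_k-\eta)\,\mathrm{opt}(I)$. Given $k$ and $\eta$, one can compute $\alpha_k$ to within $\eta$.*

The errors in [8] are additive, relative to the total weight. They give the form above because, once identically zero payoffs are deleted, $\mathrm{opt}(I)$ is at least $2^{-k}$ times the total weight.

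**Lemma 2** ([6]). *Assume the UGC. Fix an instance $J$ of total weight one and $\eta>0$ with $\mathrm{opt}(J)+\eta<\mathrm{sdp}(J)-\eta$. For instances $I$ of total weight one that use the same types of payoff as $J$, it is NP-hard to distinguish $\mathrm{opt}(I)\ge\mathrm{sdp}(J)-\eta$ from $\mathrm{opt}(I)\le\mathrm{opt}(J)+\eta$.*

**Lemma 3** ([12, Section 4]). *Let $\beta=0.86451$ and $\kappa=0.8736$. Every SDP solution can be rounded to a random assignment $\xi$ such that, for all literals $\ell,\ell'$ on the variables of a payoff $P$,*

$$\Pr[\ell(\xi)=1]=\tfrac{1-\beta}2+\beta\Pr_{\mu_P}[\ell=1],\qquad \Pr[\ell(\xi)\ne\ell'(\xi)]\ge\kappa\Pr_{\mu_P}[\ell\ne\ell'].$$

This is the linear-bias rounding of [12], whose analysis is computer-assisted. It needs the triangle inequalities, which the local distributions supply. It applies to literals because negating a vector negates its rounded value.

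Lemma 3 also holds for every smaller $\beta\ge0$. To see this, first mix the SDP solution with the one in which all variables are negated. This shrinks all biases by a common factor and keeps all disagreement probabilities.

Finally, we use the following fact from [4]: the mean of a nonnegative submodular function over a uniformly random subset is at least $1/4$ of its maximum.

## IV. Voltage Control Framework

### A. Problem Formulation

An algorithm *attains the factor $\alpha$* if, on every input and for every $M\ge\max_y\hat f(y)$, its output satisfies

$$M-\mathbb E f(O')\ge\alpha\,\big(M-f(O^*)\big).\tag{1}$$

For $\alpha\le1$, the smallest $M$ gives the strongest requirement. That value can be computed in polynomial time by submodular minimization [19]. For a rational $M\ge\max\hat f$, we write

$$g=M-\hat f\ge0,\qquad \Delta=M-f(O^*).$$

Thus $\Delta$ is the maximum of $g$ over assignments.

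### B. Reduction to Min-Count Payoffs

We first replace the penalty by truncated linear functions. Their total weight must be comparable to $\Delta$, so that later additive errors are small relative to the optimum.

**Lemma 4.** *For fixed rational $\eta\in(0,1/4]$, one can compute in polynomial time a function*

$$g_1=L+\sum_e\gamma_e\min\{1,Z_e\}$$

*with $L$ affine, $\gamma_e\ge0$, $\sum_e\gamma_e\le32\Delta$, and $g\le g_1\le g+4\eta\Delta$ on $\{0,1\}^{\overline\Omega}$. Each $Z_e$ equals $w_e\cdot y$ or $w_e\cdot(\mathbf 1-y)$. The entries of $w_e$ lie in $[0,1]$, sum to $W_e\ge2$, and vanish outside the support of some $a_i$.*

The next lemma distributes global nonnegativity among the terms. It relies on $M$ bounding $\hat f$ on all subsets of $\overline\Omega$, and not only on assignments.

**Lemma 5.** *Fix $k\ge2$. Let $G$ be an affine function plus a nonnegative combination of terms $\min\{t,y_{v_1}+\dots+y_{v_s}\}$, with integers $1\le t<s\le k$. If $G\ge0$ on $\{0,1\}^{\overline\Omega}$, then one can compute in polynomial time a min-count instance of width at most $k$ that equals $G$ on assignments.*

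Sampling the terms with small $W_e$, and satisfying the others by random flips, now gives the reduction.

**Theorem 1.** *Fix an integer $K\ge4$ and let $\eta=1/K$. One can compute in polynomial time a min-count instance $I$ of width at most $K^6$ such that every assignment $x$ satisfies*

$$I(x)\ge g(x),\qquad \mathbb E\,g(x')\ge(1-2\eta)I(x)-36\eta\Delta,\tag{2}$$

*where $x'$ is obtained by flipping each coordinate of $x$ independently with probability $\eta$.*

The converse reduction loses nothing.

**Lemma 6.** *From any min-count instance $J$, one can construct in polynomial time a voltage control instance with $h(t)=|t|$ and no switching costs, together with $M\ge\max\hat f$, such that $M-f=J$.*

### C. Voltage Control Algorithm

**Algorithm 1** Selection of the injecting devices.

> **procedure** OPTIMALVC($\hat f$, $\epsilon$)
> 1. $K\leftarrow\max\{4,\lceil39/\epsilon\rceil\}$, $\eta\leftarrow1/K$, $M\leftarrow\max\hat f$.
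> 2. Build the instance $I$ of Theorem 1.
> 3. Obtain $x$ from Lemma 1 with accuracy $\eta$.
> 4. Flip each coordinate of $x$ independently with probability $\eta$, giving $x'$.
> 5. **return** $O'=\{j:x'_j=1\}$.

Our main result states that this algorithm is optimal up to $\epsilon$.

**Theorem 2.** *Fix $\epsilon>0$ and consider the model of Section III-A.*

*(a) Algorithm 1 runs in polynomial time and attains the factor $\alpha^*-\epsilon$.*

*(b) Assume the UGC and NP ≠ RP. Then no randomized polynomial-time algorithm attains the factor $\alpha^*+\epsilon$, even when $h(t)=|t|$ and there are no switching costs.*

The reductions also bound the rate at which $\alpha_k$ converges.

**Proposition 1.** *For every integer $K\ge4$, we have $\alpha_{K^6}-38/K\le\alpha^*\le\alpha_{K^6}$. Hence $\alpha^*$ can be computed to any prescribed accuracy.*

### D. An Explicit Guarantee

Theorem 2 does not by itself show that $\alpha^*$ exceeds $1/2$. We prove this by analyzing one rounding, namely Lemma 3 followed by flips of probability $1/6$.

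**Theorem 3.** *$\alpha^*\ge9/16$. In particular, Algorithm 1 attains the factor $9/16-\epsilon$ without any complexity assumption.*

## V. Case Study: The Dead-Band Penalty

The simulations in [1] use

$$h(t)=\Big(\frac{(|t|-0.02)_+}{0.03}\Big)^4.\tag{3}$$

Consider a bus that is $0.03$ p.u. below its reference and is served by four idle capacitor banks, each of which raises it by $0.01$ p.u. Take $\lambda=81$ and charge one unit for switching the first bank. The penalty is $1$ if no bank is switched and $0$ otherwise. The total cost is therefore $1-P_0$, where

$$P_0=\min\{1-x_1,\ x_2+x_3+x_4\}.$$

Systems made of such buses already limit the attainable factor.

**Proposition 2.** *$\alpha^*\le\frac98\,4^{-1/3}=0.7087\ldots$. Assuming the UGC and NP ≠ RP, no randomized polynomial-time algorithm attains a constant factor above $\frac98\,4^{-1/3}$, even for the penalty (3) with nonnegative sensitivities and $O=\emptyset$.*

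## VI. Conclusion

Under the UGC and NP ≠ RP, the supremum of the constants that can replace $1/3$ in the guarantee of [1] is $\alpha^*$, a computable number between $0.5625$ and $0.709$. Its numerical value remains open. The optimality statement concerns the class of all convex penalties. For the particular penalty (3), our results place the best factor between $\alpha^*$ and $0.709$. It is also open whether sensitivities that arise from physical networks allow a larger factor.

## Appendix

***Proof of Lemma 4.*** Let $U_i=a_i\cdot\mathbf 1$. On $[0,U_i]$, let $\phi_i$ be the chord of $u\mapsto\lambda h(u-\hat V_i)$ minus that function. Then $\phi_i$ is concave, nonnegative and zero at both ends, and

$$g(y)=L_0(y)+\sum_i\phi_i(a_i\cdot y)$$

with $L_0$ affine. A bus that depends on at most one device contributes only to $L_0$.

Under a uniformly random assignment, the mean of an affine function is the average of its values at $y=\mathbf 0$ and $y=\mathbf 1$. For $L_0$ this average is $(g(\mathbf 0)+g(\mathbf 1))/2\ge0$, so $\sum_i\mathbb E\phi_i\le\Delta$. The coordinates in the support of $a_i$ belong to distinct devices and are therefore independent. Since $\phi_i(a_i\cdot y)$ is submodular, the fact from [4] gives

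$$\sum_i\max_y\phi_i(a_i\cdot y)\le4\Delta.\tag{4}$$

*Interpolation.* Fix a bus and drop its index. If $\delta$ is the least positive entry of $a$, then $a\cdot y\in\{0,U\}\cup[\delta,U-\delta]$. Let $\tilde\phi$ interpolate $\phi$ linearly at $0$, at $U$, and at the points $U/(1+(1+\eta)^r)$ for integers $|r|\le\lceil\log_{1+\eta}(U/\delta)\rceil$. There are polynomially many points, and $\tilde\phi\le\phi$.

Consecutive interior points $s<t$ satisfy $t/s\le1+\eta$ and $(U-s)/(U-t)\le1+\eta$. For $u\in[s,t]$, concavity gives

$$\phi(u)\le\min\Big\{\frac us\,\phi(s),\ \frac{U-u}{U-t}\,\phi(t)\Big\}\le(1+\eta)\tilde\phi(u).$$

Define $g_1=L_0+(1+\eta)\sum_i\tilde\phi_i(a_i\cdot y)$. By (4), $g\le g_1\le g+4\eta\Delta$.

*Normalization.* Up to an affine function, $\tilde\phi(a\cdot y)$ is a nonnegative combination of terms $\min\{s,a\cdot y\}$ with $0<s<U$. Capping the entries of $a$ at $s$ does not change such a term. Let $a'$ be the capped vector and $U'\ge s$ its sum. If $U'\ge2s$, take $w=a'/s$. If $U'=s$, the term is affine.

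Otherwise put $s'=U'-s\in(0,s)$ and use

$$\min\{s,a'\cdot y\}=a'\cdot y-s'+\min\{s',a'\cdot(\mathbf 1-y)\}.$$

In the last minimum, cap the entries at $s'$. If none changes, their sum is $s+s'\ge2s'$. If one changes, it becomes $s'$. The others had sum at least $U'-s=s'$, and capping leaves their sum at least $s'$. In both cases, dividing by $s'$ gives the required form.

*Total weight.* The function $\tau_e=\min\{1,Z_e\}-Z_e/W_e$ is nonnegative and submodular, and it vanishes at $\mathbf 0$ and $\mathbf 1$. The variable $Z_e$ takes a value in $[1/2,1]$: use one weight that is at least $1/2$, or else add smaller weights one at a time. Thus $\max\tau_e\ge1/4$, and $\mathbb E\tau_e\ge1/16$ under a uniformly random assignment. The affine function $g_1-\sum_e\gamma_e\tau_e$ has nonnegative mean, as above. Hence

$$\tfrac1{16}\sum_e\gamma_e\le\mathbb Eg_1\le(1+4\eta)\Delta\le2\Delta.\qquad\square$$

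***Proof of Lemma 5.*** Write $G=L+\sum_e\gamma_e\min\{t_e,\sum_ry_{v_{er}}\}$. For each set $T$ of $t_e$ positions in term $e$,

$$\min\Big\{t_e,\sum_ry_{v_{er}}\Big\}=\sum_{r\in T}y_{v_{er}}+\min\Big\{\sum_{r\in T}(1-y_{v_{er}}),\ \sum_{r\notin T}y_{v_{er}}\Big\}.\tag{5}$$

On assignments, the last term is a min-count payoff of width at most $k$.

Given $q\in[0,1]^{\overline\Omega}$, draw one uniform threshold in $[0,1]$ and set $y_v=1$ when $q_v$ exceeds it. The mean of the left side of (5) is then the sum of the $t_e$ largest values $q_{v_{er}}$. Since $G\ge0$,

$$L(q)+\sum_e\gamma_e\max_T\sum_{r\in T}q_{v_{er}}\ge0\quad\text{for all }q.$$

By the minimax theorem, there are distributions $\pi_e$ over the sets $T$ for which the affine function

$$L'(q)=L(q)+\sum_e\gamma_e\,\mathbb E_{T\sim\pi_e}\sum_{r\in T}q_{v_{er}}$$

is nonnegative on the cube. This says that the constant term of $L'$ plus its negative coefficients is nonnegative. A linear program of polynomial size therefore finds the $\pi_e$.

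Averaging (5) over $\pi_e$ expresses $G$ as $L'$ plus a min-count instance. The function $L'$ is a nonnegative combination of $1$, the $y_v$ and the $1-y_v$. On assignments these are sums of payoffs, since $\ell=\min\{\ell,\ell\}$ and $1=x_j+(1-x_j)$. □

***Proof of Theorem 1.*** Apply Lemma 4. Call $e$ *short* if $W_e\le K^2$, and *long* otherwise.

For a short term, make $K^6$ independent draws. Each returns $v$ with probability $w_{ev}/K^2$ and is blank with the remaining probability. Let $\hat Z_e$ be $K^{-4}$ times the sum of the drawn coordinates $y_v$, complemented if they are complemented in $Z_e$. For each fixed $y$,

$$\mathbb E\hat Z_e=Z_e,\qquad \operatorname{Var}\hat Z_e\le Z_e/K^4\le\eta^2.$$

The function $\min\{1,\cdot\}$ is concave and 1-Lipschitz, so

$$\min\{1,Z_e\}\le\eta+\mathbb E\min\{1,\hat Z_e\}\le\eta+\min\{1,Z_e\}.$$

Form $G$ from $g_1$ by replacing $\min\{1,Z_e\}$ with the middle expression when $e$ is short, and with $1$ when $e$ is long. Then $G\ge g_1\ge g\ge0$.

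Each expectation is an explicit sum over at most $(N+1)^{K^6}$ outcomes. Complements can be removed by the identity $\min\{t,s-Y\}=t-Y+\min\{s-t,Y\}$. Outcomes with at most $K^4$ nonblank draws give affine functions. Lemma 5 therefore yields $I$ of width at most $K^6$ with $I=G\ge g$ on assignments.

Suppose that a payoff has value $m$ at $x$, and mark $m$ true literal occurrences on each side. Its value at $x'$ is at least $m$ minus the number of marked occurrences that are flipped. Hence $\mathbb E\,I(x')\ge(1-2\eta)I(x)$.

At $x'$, the bits summed in $Z_e$ are independent, and each equals $1$ with probability at least $\eta$. For numbers $t_v\in[0,1]$ we have $(1-\sum t_v)_+\le\prod(1-t_v)$. So every long term satisfies

$$\mathbb E(1-Z_e)_+\le\prod_v(1-\eta w_{ev})\le e^{-K}\le\eta.$$

Thus $\mathbb E[G(x')-g(x')]\le4\eta\Delta+\eta\sum_e\gamma_e\le36\eta\Delta$, which proves (2). □

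***Proof of Lemma 6.*** Absorb the weight of a payoff into its two sides $Y,Y'$, so that $P=\frac12(Y+Y')-\frac12|Y-Y'|$. For each variable $x_j$ of $P$, select $v_{j1}$ if its coefficient in $Y-Y'$ is nonnegative, and select $v_{j0}$ otherwise. In the selected coordinates,

$$P=m-|a\cdot y-V|-\sum_vd_vy_v,\qquad a\ge0.$$

For binary $y_v$, the term $d_vy_v$ equals $|d_vy_v|$ if $d_v\ge0$, and equals $d_v+\big||d_v|y_v-|d_v|\big|$ otherwise. So $P$ is a constant $M_P$ minus a sum of absolute values of affine forms with nonnegative coefficients.

Create one bus for each absolute value, with $\lambda=1$ and $|\Delta Q_j|=1$. The sign of $\omega_{ij}$ selects the coordinate, and $\bar V_i$ sets the offset. Put $M=\sum_PM_P$, so that $M-f=J$.

The expression for $P$ reads only one coordinate per device. Its value at any $y\in\{0,1\}^{\overline\Omega}$ is therefore a value of $P$ at some assignment, and is nonnegative. Hence $\hat f\le M$ everywhere. □

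***Proof of Theorem 2.*** (a) Every step takes polynomial time for fixed $K$. By Theorem 1, $\mathrm{opt}(I)\ge\Delta$. Lemma 1 and (2) give

$$\mathbb E\,g(x')\ge(1-2\eta)(\alpha^*-\eta)\Delta-36\eta\Delta\ge(\alpha^*-39\eta)\Delta.$$

This proves (1) for the smallest $M$, and hence for all larger $M$.

(b) Choose $J$ of total weight one with $\mathrm{opt}(J)<(\alpha^*+\epsilon)\,\mathrm{sdp}(J)$. By the first claim of Proposition 2, we may assume $\alpha^*+\epsilon\le1$. Choose $\eta>0$ with

$$\mathrm{opt}(J)+\eta<(\alpha^*+\epsilon)(\mathrm{sdp}(J)-\eta).$$

Given an instance $I$ from Lemma 2, apply Lemma 6 and run the supposed algorithm. If $\mathrm{opt}(I)$ is high, the expected value of the output exceeds $\mathrm{opt}(J)+\eta$ by a constant. Values are bounded by a constant, so the output exceeds this level with constant probability. If $\mathrm{opt}(I)$ is low, it never does. Repetition gives NP = RP. □

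***Proof of Proposition 1.*** Let $J$ be a min-count instance of any width. Apply Lemma 6 and then Theorem 1 to obtain $I$. Here $\Delta=\mathrm{opt}(J)$.

We claim that $\mathrm{sdp}(I)\ge\mathrm{sdp}(J)$. The function $G$ is built bus by bus. Thus $G=\sum_PG_P$, where $G_P$ depends only on the variables of the weighted payoff $P$ and satisfies $G_P\ge P$.

Take an optimal SDP solution of $J$ and keep its vectors. Give each payoff obtained from $G_P$ through (5) the corresponding marginal of $\mu_P$. Give each single-literal payoff the distribution fixed by the vectors. The mean of an affine function depends only on the vectors, so the regrouping in Lemma 5 does not affect the value. This solution of $I$ has value $\sum_P\mathbb E_{\mu_P}G_P\ge\mathrm{sdp}(J)$, as claimed.

Applying (2) to an optimum of $I$ gives

$$(1+36\eta)\,\mathrm{opt}(J)\ge(1-2\eta)\,\mathrm{opt}(I)\ge(1-2\eta)\,\alpha_{K^6}\,\mathrm{sdp}(J).$$

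Hence $\alpha^*\ge\alpha_{K^6}-38\eta$. Computability follows from Lemma 1. □

***Proof of Theorem 3.*** Given an SDP solution, obtain $\xi$ from Lemma 3 with $\beta=27/32$. Keep each bit independently with probability $p=5/6$, and flip it otherwise. The biases of the SDP solution are thereby multiplied by $\frac23\beta=\frac9{16}$.

Fix a payoff $P=Y-(Y-Y')_+$ with local distribution $\mu$. In this proof, $y$ lists one literal for each variable of $P$. We show that every function $\varphi(y)=(t-a\cdot y)_+$ with $a\ge0$ satisfies

$$\mathbb E\varphi\le\tfrac9{16}\,\mathbb E_\mu\varphi+\tfrac7{32}\big(\varphi(\mathbf 0)+\varphi(\mathbf 1)\big),\tag{6}$$

where the left side refers to the rounded assignment. Affine functions satisfy (6) with equality, and $(Y-Y')_+$ has the form $\varphi$ for a suitable choice of literals. So (6) implies

$$\mathbb EP\ge\tfrac9{16}\mathbb E_\mu P+\tfrac7{32}\big(P|_{y=\mathbf 0}+P|_{y=\mathbf 1}\big)\ge\tfrac9{16}\mathbb E_\mu P,$$

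which proves the theorem.

*Step 1: Extreme weights.* If $t\le0$ or $t\ge a\cdot\mathbf 1$, then $\varphi$ is affine. Cut the cone $\{(a,t):a\ge0,\ 0\le t\le a\cdot\mathbf 1\}$ by all the hyperplanes $\sum_{j\in T}a_j=t$. On each resulting pointed cone, both sides of (6) are linear in $(a,t)$. It suffices to treat extreme rays with $0<t<a\cdot\mathbf 1$.

The map $(a,t)\mapsto(a,a\cdot\mathbf 1-t)$ permutes these rays. Combined with negating all literals, it changes $\varphi$ by an affine function. After deleting zero coefficients and rescaling, we may therefore assume

$$\varphi=(1-w\cdot y)_+,\qquad w>0,\qquad W=\textstyle\sum_jw_j\ge2.$$

Call $T$ *tight* if $\sum_{j\in T}w_j=1$. By extremality, any $(u,t)$ with $\sum_{j\in T}u_j=t$ for all tight $T$ is a multiple of $(w,1)$. Every $j$ lies in a tight set, since otherwise the $j$th unit vector with $t=0$ would contradict this. Hence $w_j\le1$.

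Call $j$ *light* if $w_j\le1/2$, and *heavy* otherwise. Suppose that the light weights sum to less than $1$. Then every tight set has exactly one heavy element, so $w$ is the indicator vector of the heavy elements. Consequently,

$$\text{either all }w_j=1,\text{ or the light weights sum to at least }1.\tag{7}$$

*Step 2: Effect of the flips.* Condition on $\xi$, and call a literal true or false according to its value under $\xi$. Let $z$ be the weight of the true literals and $\psi=\mathbb E[\varphi\mid\xi]$. Let $\chi$ interpolate $5^{-z}$ linearly between nonnegative integers.

Fill $[0,W)$ with half-open intervals of lengths $w_j$ in this order: true heavy, true light, false light, false heavy. Take a uniformly shifted grid of spacing $1/2$. Let $w'_j\in\{0,\frac12,1\}$ be half the number of grid points in interval $j$. Since $\mathbb Ew'=w$, convexity gives $\varphi(y)\le\mathbb E(1-w'\cdot y)_+$.

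The total weight $W'$ and the true weight $z'$ of $w'$ are unbiased roundings of $W$ and $z$ to adjacent multiples of $1/2$. In particular, $\mathbb E\chi(z')=\chi(z)$.

For fixed $w'$, let $\psi'$ be the mean of $(1-w'\cdot y)_+$ over the flips. Two half-weight literals of the same truth value can be replaced by one unit-weight literal of that value. This preserves $W'$ and $z'$, and by convexity it does not decrease $\psi'$. If there are $m$ unit weights, of which $s$ are true, they contribute the factor $p^m5^{-s}$ to $\psi'$.

If $W'$ is an integer, merge until either no halves remain or one true and one false half remain. Such a pair contributes the factor $\frac12=p\chi(\frac12)$.

If $W'$ is not an integer, the second case of (7) holds. The light intervals are contiguous, so they contain at least two grid points, and each contains at most one. The number of halves is odd, and hence at least three. Merge until three remain. If $i=0,1,2,3$ of them are true, they contribute the factor

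$$\tfrac{325}{432},\quad\tfrac{185}{432},\quad\tfrac{61}{432},\quad\tfrac{17}{432},\tag{8}$$

respectively. Each of these is at most $p^{3/2}\chi(i/2)$.

In all cases, $\psi'\le p^{W'}\chi(z')$. Hoeffding's lemma gives $\mathbb Ep^{W'}\le p^We^{(\ln p)^2/32}\le1.0011p^W$. The ranges of $p^{W'}$ and $\chi(z')$ have lengths at most $0.096p^W$ and $0.4$, and their covariance is at most a quarter of the product. Since $\chi\le1$,

$$\psi\le p^W\big(\chi(z)+0.011\big).\tag{9}$$

Put $\theta=W-2$. For $\theta\le1/2$ we need a sharper bound. In this range, $W'=5/2$ with probability $2\theta$, and $W'=2$ otherwise. When $W'=5/2$, one unit weight remains after merging, and (8) gives the following values.

| $z'$ | 0 | 1/2 | 1 | 3/2 | 2 | 5/2 |
|---|---|---|---|---|---|---|
| bound on $\psi'/p^2$ | 325/360 | 185/360 | 65/360 | 37/360 | 61/1800 | 17/1800 |
| $\chi(z')$ | 1 | 0.6 | 0.2 | 0.12 | 0.04 | 0.024 |

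Each bound is at most $\chi(z')-0.017+0.022(z'-1.5)_+$. Averaging yields

$$\psi\le p^2\big(\chi(z)+0.022(z-1.5)_+-0.034\,\theta\big)\qquad(\theta\le\tfrac12).\tag{10}$$

*Step 3: Quadratic bounds.* Let $z^*=w\cdot y$ under $\mu$, and put $m(t)=\beta t+\frac5{64}W$. The quantity $z(W-z)$ is the sum of $w_iw_j$ over the pairs that disagree under $\xi$. Lemma 3 therefore gives

$$\mathbb Ez=\mathbb E_\mu m(z^*),\qquad \mathbb E[z(W-z)]\ge\kappa\,\mathbb E_\mu[z^*(W-z^*)].$$

For $R(z)=A+Bz-Cz(W-z)$ with $C\ge0$, define

$$\tilde R(t)=A+Bm(t)-\kappa Ct(W-t).$$

If $\psi\le R(z)$ always, then $\mathbb E\varphi\le\mathbb E_\mu\tilde R(z^*)$. So (6) holds if $\tilde R(t)\le\frac7{32}+\frac9{16}(1-t)_+$ on $[0,W]$. As $\tilde R$ is convex, it suffices that

$$\tilde R(1),\ \tilde R(W)\le\tfrac7{32}=0.21875,\qquad \tilde R(0)\le\tfrac{25}{32}.\tag{11}$$

On $[0,2]$ we have $\chi(z)=0.2-0.48(z-1)+0.32|z-1|$. For $r>0$, this is at most

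$$\Pi_r(z)=0.2-0.48(z-1)+0.16\big(r+(z-1)^2/r\big).$$

Since $\min\Pi_r=0.2(1-r)$ and $\chi\le0.04$ beyond $2$,

$$\chi\le\Pi_r+(0.2r-0.16)_+\quad\text{on }[0,\infty).\tag{12}$$

Choose $r=(\kappa/\beta+\theta)/3=0.34512\ldots+\theta/3$. The identity $(z-1)^2=1+\theta z-z(W-z)$ gives

$$\tilde\Pi_r(1)=\tilde\Pi_r(W)=F(\theta):=0.2-0.0375\,\theta+0.16\Big(r+\frac{(1-\kappa)(1+\theta)+\frac5{64}\theta^2}{r}\Big),$$

$$\tilde\Pi_r(0)-F(\theta)=0.48\beta\Big(1+\frac{\kappa+(\kappa-\beta)\theta}{\kappa+\beta\theta}\Big)\le0.96\beta=0.81.$$

Because $0.81p^2=9/16$, the condition at $0$ in (11) follows from the other two in Cases 1 and 2 below.

The function $F$ is convex. Indeed, the numerator of its last fraction is positive at $\theta=-\kappa/\beta$, so $F$ is an affine function plus a positive multiple of $1/r$. Direct evaluation gives

$$F(0)<0.3139,\qquad F(\tfrac12)<0.3286,\qquad F(\tfrac32)<0.3721.$$

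*Case 1: $2\le W\le2.5$.* We claim that $\chi(z)+0.022(z-1.5)_+\le\Pi_r(z)+0.002\,\theta$ on $[0,2.5]$. This is clear for $z\le1.5$. For $1.5\le z\le2$,

$$\Pi_r(z)-\chi(z)=\frac{0.16}{r}(z-1-r)^2\ge0.022(z-1-r)-0.0008r\ge0.022(z-1.5)-0.002\,\theta,$$

where the last step uses $0.011-0.0228r\ge-0.002\,\theta$ for $\theta\le1/2$. For $z\ge2$, the left side of the claim is at most $0.062<0.2(1-r)$.

By (10), we may take $R=p^2(\Pi_r-0.032\,\theta)$. The convex function $F(\theta)-0.032\,\theta$ is below $0.3139$ at both ends of $[0,1/2]$. Hence $\tilde R(1)=\tilde R(W)<0.3139p^2<0.218$.

*Case 2: $2.5\le W\le3.5$.* By (9) and (12), we may take $R=p^W(\Pi_r+(0.2r-0.16)_++0.011)$. The function $F(\theta)+(0.2r-0.16)_++0.011$ is convex. It is below $0.34$ at $W=2.5$ and below $0.40$ at $W=3.5$. It is therefore at most

$$0.34+0.06(W-2.5)\le0.34\,p^{2.5-W}.$$

Hence $\tilde R(1)=\tilde R(W)\le0.34p^{2.5}<0.216$.

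*Case 3: $W\ge3.5$.* Inequality (12) with $r=0.8$ reads $\chi(z)\le0.04+0.968(1-z/2.2)^2$. It remains true with $0.64W\ge2.2$ in place of $2.2$. The right side does not decrease for $z\le2.2$, and $\chi\le0.04$ for larger $z$. By (9), we may take

$$R(z)=p^W\Big(0.051+0.968\big(1-\tfrac{z}{0.64W}\big)^2\Big).$$

We have $(1-\frac{25}{16}u)^2=1-\frac{175}{256}u-\frac{625}{256}u(1-u)$. For $u\in[0,1]$, this gives

$$\tilde R(uW)\le p^W\Gamma(u),\qquad \Gamma(u)=0.968-2.622u+2.065u^2.$$

Thus $\tilde R(0)\le0.968p^{3.5}<25/32$ and $\tilde R(W)\le0.411p^{3.5}<0.218$.

The function $W\mapsto\Gamma(1/W)$ is concave for $W\ge3.5$. At $W=4.4$ it has value $0.4787\ldots$ and slope $0.0869\ldots$. Bounding it by this tangent gives, for $W\ge3.5$,

$$\Gamma(1/W)\le0.48\big(1+(W-4.4)\ln\tfrac65\big)\le0.48\,p^{4.4-W}.$$

Hence $\tilde R(1)\le0.48p^{4.4}<0.216$.

Condition (11) holds in all three cases, which proves (6). □

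***Proof of Proposition 2.*** Let $J$ be the average of $P_0$ over all ordered quadruples of distinct variables. Take SDP vectors that have the moments of independent bits of mean $1/3$. On each quadruple, give probability $1/9$ to the all-ones assignment and $2/9$ to each assignment with exactly one $1$. Every bit then has mean $1/3$, and every product of two distinct bits has mean $1/9$. This is an SDP solution, and its value is $3\cdot\frac29=\frac23$.

An assignment with a fraction $q$ of zeros has value

$$q(1-q^3)+O(1/N)\le\tfrac34\,4^{-1/3}+O(1/N).$$

Letting $N$ grow proves the bound on $\alpha^*$.

For hardness, apply Lemma 2 to $J$ with $N$ large. The resulting instances use only $P_0$. At an arbitrarily small additive error, their weights can be replaced by polynomially bounded multiplicities. For each of the $n$ copies of $P_0$, create the bus of Section V. Let $c_j$ count the copies in which $x_j$ is the first variable.

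At every $y$, each copy contributes to $\hat f$ a value of $1-P_0$, which is at most $1$. So $M=n$ is a valid bound, and $M-f$ is the sum of the copies. The argument of Theorem 2(b) completes the proof. □
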